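\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newproof{pf}{Proof}
\journal{}
\begin{document}

\begin{frontmatter}

\title{\bf Windows of synchronizing delays for two pulse-coupled pacemaker cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two identical leaky integrate-and-fire oscillators are studied under Akhmet's delayed pulse-coupling of small strength $\epsilon$, with no pulses in transit initially and no bound on the delay. We find explicit windows of delays for which all initial phase differences, except at most one, synchronize. Apart from odd multiples of the half-period, the synchronizing delays end at $(C+o(1))/\epsilon$ as $\epsilon\to0$, with an explicit constant $C$. Their total length is also of order $1/\epsilon$.
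\end{abstract}

\end{frontmatter}

\section{Introduction}

Without delay, identical oscillators of Peskin's pacemaker model synchronize from almost all initial states \cite{p,ms}. A transmission delay changes the picture. Ernst, Pawelzik and Geisel \cite{epg} found that two excitatory oscillators lock with a lag. Locking without unison and obstacles to synchrony were also established in \cite{gerst,wc}. For delays exceeding the period, existence and local stability of locked states of a pulse-coupled pair are discussed in \cite{kn,woca}. The return of periodic solutions at longer delays is a general feature of delay equations \cite{yp}, and continuous families of periodic motions in pulse-coupled networks are described in \cite{lle}.

Akhmet \cite{a}, developing the method of \cite{a1}, proposed a coupling which restores unison. An oscillator within $\epsilon$ of the threshold responds to a firing immediately, and any other oscillator receives a pulse $\epsilon$ after a delay $\tau$. Theorem 2.1 of \cite{a} asserts that two identical oscillators synchronize from all initial values but one. Its main hypothesis is $\tau<\Delta$, where $\Delta$ is the time of free growth from $1-\epsilon$ to $1$. Thus the admitted delays are of order $\epsilon$.

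We ask for which delays the conclusion of that theorem is true. The oscillators may have any leaky equation of the form (\ref{model}) below, the period $T$ is assumed to exceed $5\Delta$, and no pulses are in transit at the initial moment. The answer is a sequence of explicit windows, which reaches delays of order $1/\epsilon$. Odd multiples of $T/2$ being set aside, we find the exact asymptotics of the longest synchronizing delay and of the total length of the windows. For Peskin's equation the constant in the first of these has three different forms, according to the size of the leak. The counterexamples which give the upper bounds work for any number of oscillators. They also show that the hypotheses of \cite[Theorem 2.1]{a} have to be strengthened when the delay is short.

The positive result is global, although as many as order $1/\epsilon$ pulses may be in transit, so that a one-dimensional map is not available. We use a recurrence for the phases at which pulses arrive. It has a comparison principle of the kind familiar from monotone systems \cite{smith}, and one special solution of it gives both the sufficient conditions and the main counterexamples.

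\section{The couple of identical oscillators}\label{sec2}

Between firings and pulses let
\begin{equation}\label{model}
x_i'=f(x_i),\qquad 0\le x_i\le1,\quad i=1,2,
\end{equation}
where $f\in C^1[0,1]$, $f>0$ and $f'<0$. Peskin's model is the case $f(x)=S-\gamma x$ with $\kappa=S/\gamma>1$. Fix $0<\epsilon<1$ and $\tau>0$. Solutions are left continuous and obey the following rules.
\begin{enumerate}
\item The oscillator $x_i$ fires, $x_i(t+)=0$, if $x_i(t)=1$, or if a pulse reaches it at $t$ and $x_i(t)\ge1-\epsilon$. Such a pulse is called \emph{triggering}.
\item In this event the other oscillator $x_j$ fires too if $x_j(t)\ge1-\epsilon$, and no pulse is sent. Otherwise a pulse is sent, which reaches $x_j$ at $t+\tau$.
\item A pulse which finds $x_i(t)<1-\epsilon$ gives $x_i(t+)=x_i(t)+\epsilon$.
\end{enumerate}
This is the coupling of \cite{a}. We have made explicit the usual convention that an oscillator lifted to the threshold fires.

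Let $u'=f(u)$, $u(0)=0$, and define $T,R,\Delta$ by
\[
u(T)=1,\qquad u(R)=1-\epsilon,\qquad \Delta=T-R.
\]
Throughout the paper $\epsilon$ is so small that
\begin{equation}\label{A}
5\Delta<T.
\end{equation}
The \emph{phase} of $x_i$ is $u^{-1}(x_i)$. A pulse is triggering if it arrives at a phase $p\ge R$. At a smaller phase it causes the advance
\[
Z(p)=\int_{u(p)}^{u(p)+\epsilon}\frac{dx}{f(x)}.
\]
On $[0,R]$ we have $0<Z\le Z(R)=\Delta$ and
\begin{equation}\label{Zprime}
Z'(p)=\frac{f(u(p))}{f(u(p)+\epsilon)}-1>0.
\end{equation}
A \emph{cycle} is the interval between two successive firings of one oscillator, with the right end included. Its length is at most $T$. A cycle with just one pulse, arriving at a phase $p\le R$, has length
\[
P(p)=T-Z(p).
\]

Suppose that $x_1$ fires at $t_0=0$, that $x_2$ then has a phase $\varphi\in[0,T]$, and that no earlier pulses are in transit. We regard $t_{-1}=-\varphi$ as the last reset of $x_2$. The motion \emph{synchronizes} if from some moment on the oscillators fire only together. Call the delay \emph{synchronizing} if this happens for all $\varphi$ with at most one exception. Call it \emph{obstructing} if the oscillators never fire together for all $\varphi$ in some open interval.

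\begin{lemma}\label{basic}
Firings by rule 1 occur at least $R$ after the preceding reset. If the oscillators fire together once, the motion synchronizes. Otherwise they fire alternately, at moments $t_0<t_1<\dots$, and for $j\ge-1$
\begin{equation}\label{gaps}
g_j:=t_{j+1}-t_j<R,\qquad R\le t_{j+2}-t_j\le T.
\end{equation}
\end{lemma}

\begin{pf}
Consider the first violation of the first assertion. Pulses are sent only at firings by rule 1, so the pulses sent to the offending oscillator until then are at least $R$ apart. At most one of them has arrived in its present cycle. That pulse met a phase less than $R$ and was not triggering. The present phase is therefore less than $R+\Delta=T$, a contradiction.

After a joint firing, the next firing occurs at least $R$ later. Both phases are then at least $R$, so it is joint again. In the same way, an oscillator cannot complete a cycle during which the other does not fire. This gives alternation. Finally, $g_j\ge R$ would make the firing at $t_{j+1}$ joint. \qed
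\end{pf}

Consider a motion which does not synchronize. Pulse $j$, $j\ge0$, is the pulse sent at $t_j$. Its \emph{shift} is the odd number $d_j\ge1$ such that
\[
t_{j+d_j-2}<t_j+\tau\le t_{j+d_j}.
\]
Each oscillator moves freely until its first pulse arrives. Hence
\begin{equation}\label{init}
d_0=2\Big\lceil\frac{\tau+\varphi}{T}\Big\rceil-1,\qquad
d_1=2\Big\lceil\frac{\tau+t_1}{T}\Big\rceil-1.
\end{equation}

\begin{lemma}\label{shift}
One has $d_{j+2}\in\{d_j,d_j-2\}$. Thus the shifts of even and of odd pulses have eventual values $d',d''$, and
\[
4\tau\le(d'+d'')T.
\]
If some shift decreases, then $4\tau<(d_0+d_1-2)T$.
\end{lemma}

\begin{pf}
Pulse $j+2$ arrives at most $T$ after pulse $j$, and a cycle without pulses has length $T$. So it arrives in the same cycle as pulse $j$ or in the next one. This is the first assertion. For $i\ge0$ and $i'=i+d_i$,
\begin{equation}\label{loop}
2\tau\le t_{i'+d_{i'}}-t_i\le\tfrac12(d_i+d_{i'})T,
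\end{equation}
which gives the second.

Let $d_j=d_{j-2}-2$ and take $i=j+d_j-2$. The cycle beginning at $t_i$ contains two pulses, so it is shorter than $T$. The right inequality of (\ref{loop}) is then strict. Moreover, $i'\ge j$ and $i'$ has the parity of $j$, whence $d_i+d_{i'}\le d_0+d_1-2$. \qed
\end{pf}

We now introduce the recurrence. Fix an integer $m\ge1$ and put
\[
d=2m+1,\qquad \alpha=\tau-(m-\tfrac12)T.
\]
Extend $Z$ to the real line as a strictly increasing function with values in $(0,2\Delta)$, keeping its Lipschitz constant. Let $\widehat Z(p)=Z(p)$ for $p\le R$, and $\widehat Z(p)=T-p$ for $p\ge R$. For a real $\eta$ set
\[
t_{2i}=iT,\qquad t_{2i-1}=(i-\tfrac12)T+\eta,\qquad 0\le i\le m,
\]
and, for $j\ge0$,
\begin{equation}\label{rec}
\begin{aligned}
p_j&=t_j+\tau-t_{j+d-2},\\
t_{j+d}&=t_{j+d-2}+T-z_j.
\end{aligned}
\end{equation}
The choice $z_j=\widehat Z(p_j)$ defines the \emph{proper solution}, and the choice $z_j=Z(p_j)$ the \emph{extended solution}. A non-synchronizing motion with all shifts equal to $d$ is the proper solution with $\eta=T/2-\varphi$, and $p_j$ is the phase at which pulse $j$ arrives.

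Put $z_j=0$ for $j<0$. The second line of (\ref{rec}) then holds for all $j\ge1-d$. For both solutions $p_0=\alpha-\eta$, $p_1=\alpha+\eta$, and for $j\ge0$
\begin{align}
p_{j+2}&=p_j+z_j-z_{j+2-d},\label{R1}\\
p_j+p_{j+1}&=2\alpha+\sum_{i=j+2-d}^{j-1}z_i.\label{R2}
\end{align}
Here (\ref{R1}) is a difference of two equations (\ref{rec}), and (\ref{R2}) follows by induction.

Denote by $J\le\infty$ the first index with $p_J\ge R$. The two solutions have the same $z_j$ for $j<J$ and the same $p_j$ for $j\le J+1$. For a proper solution with $p_0,p_1\le T$, induction in (\ref{R1}) gives
\begin{equation}\label{persist}
p_j\le T,\quad 0\le z_j\le\Delta,\quad p_j\ge R\Rightarrow p_{j+2}\ge R.
\end{equation}

\begin{lemma}\label{mono}
Extended solutions have the following properties.

{\rm(i)} The value $p_j$ decreases with $\eta$ for even $j$, and increases for odd $j$. There is at most one $\eta$ for which all $p_j$ lie in $[0,R]$.

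{\rm(ii)} If $0\le\alpha\le R$, there are closed intervals $[0,\Delta/2]\supset I_1\supset I_2\supset\dots$ of positive length such that $p_0\le p_1\le\dots\le p_{N+1}$ for $\eta\in I_N$.
\end{lemma}

\begin{pf}
(i) For $\eta<\bar\eta$ let $e_j=(-1)^j(p_j-\bar p_j)$. Then $e_0=e_1=\bar\eta-\eta$. As $d$ is odd, induction in (\ref{R1}) gives
\[
e_{j+2}=e_j+|z_j-\bar z_j|+|z_{j+2-d}-\bar z_{j+2-d}|>0.
\]
If both solutions stayed in $[0,R]$, then $e_j$ would grow geometrically by (\ref{Zprime}), which is impossible.

(ii) The differences $\delta_j=p_{j+1}-p_j$ are continuous in $\eta$, and
\begin{equation}\label{delta}
\delta_j+\delta_{j+1}=z_j-z_{j+2-d}.
\end{equation}
We construct $I_N$ so that $\delta_0,\dots,\delta_N\ge0$ on it, $\delta_{N-1}=0$ at one end, and $\delta_N=0$ at the other. Since $\delta_0=2\eta$ and $\delta_1=Z(\alpha-\eta)-2\eta$, we take for $I_1$ the interval from $0$ to the unique zero of $\delta_1$.

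Let $I_N$ be given. At the end where $\delta_{N-1}=0$ we have $z_N=z_{N-1}$, and (\ref{delta}) yields
\[
\delta_{N+1}=-(z_{N+2-d}-z_{N+1-d})\le0.
\]
At the end where $\delta_N=0$ we have $\delta_{N+1}=z_N-z_{N+2-d}\ge0$. Equality here would imply $z_N=z_{N-1}$, that is, $\delta_{N-1}=0$. Repeating this argument we would get $\delta_0=\delta_1=0$, although $\delta_0+\delta_1=z_0>0$. So $\delta_{N+1}>0$ at this end. Let $I_{N+1}$ extend from it to the nearest zero of $\delta_{N+1}$ in $I_N$. \qed
\end{pf}

Fix $\eta^*\in\bigcap I_N$ and denote its extended solution by $p_j^*$. This sequence is non-decreasing.

To describe the windows, define $a,b\in(0,R)$ by
\begin{equation}\label{ab}
P(a)-a/2=R,\qquad P(b)-b=2\Delta.
\end{equation}
The left sides decrease strictly, $P(0)>R>2\Delta$ and $P(R)=R$. So $a$ and $b$ exist and are unique, and $a/2=\Delta-Z(a)<\Delta$. Put
\[
F_k(p)=\frac{p+kP(p)}2,\qquad G_m(p)=p+(m-\tfrac12)P(p),
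\]
and, for $m\ge1$,
\begin{align}
l_m&=\max_{0\le p\le b}F_{2m-1}(p),\label{lm}\\
r_m&=\min_{a\le p\le R}\ \max\Big\{F_{2m}(p),\ \max_{0\le s\le p}G_m(s)\Big\}.\label{rm}
\end{align}
Observe that
\begin{equation}\label{FG}
F_{2m}(p)-G_m(p)=\tfrac12(P(p)-p)\ge0,
\end{equation}
with equality only at $p=R$. The choice $p=a$ in (\ref{rm}) therefore gives $r_m<mT+\Delta$. Also $l_1\ge P(b)-\Delta>T/2$.

\begin{theorem}\label{suff}
Under condition (\ref{A}) the delay is synchronizing in each of the following cases, where $m\ge1$ is an integer:

{\rm(a)} $0<\tau<a/2$;

{\rm(b)} $\max\{l_m,(m-\frac12)T\}<\tau<r_m$;

{\rm(c)} $\tau=(m-\frac12)T>l_m$.
\end{theorem}

\begin{pf}
Take a motion which does not synchronize. By (\ref{gaps}), $\varphi<R$ and $t_1<R$.

\emph{Step 1: short delays.} In case (a) all shifts equal $1$ by (\ref{init}) and Lemma \ref{shift}. If pulse $j$ were triggering, we would have $g_j=\tau$ and $g_{j+1}=P(2\tau)-\tau>R$, contrary to (\ref{gaps}). Hence $g_j=P(g_{j-1}+\tau)-g_{j-1}$ for all $j\ge0$. This map is uniformly expanding by (\ref{Zprime}), so at most one value $g_{-1}=\varphi$ is possible.

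\emph{Step 2: the possible shifts.} In case (b) we have $\tau<mT+\Delta$, so $d_0,d_1\le d$. Lemma \ref{shift} gives $d'+d''>2d-4$. Thus either $\{d',d''\}=\{d-2,d\}$, or all shifts equal $d$.

In case (c) we have $m\ge2$, so $t_1=T-\varphi$. Unless $\varphi=T/2$, formula (\ref{init}) gives $\{d_0,d_1\}=\{d-2,d\}$, and by Lemma \ref{shift} no shift decreases.

\emph{Step 3: the eventual shifts cannot be $d-2$ and $d$.} Suppose they are, and let $j$ run over large indices with $d_j=d$. Since $d_{j+1}=d-2$,
\[
t_{j+d-2}<t_j+\tau<t_{j+1}+\tau\le t_{j+d-1}.
\]
So pulse $j$ is not triggering. It is the only pulse in its cycle, and it arrives at the phase $p_j=t_j+\tau-t_{j+d-2}$. At $t_{j+d-1}$ its receiver has a phase less than $R$, and from then on it moves freely until it fires. Hence $g_{j+d-1}>\Delta$. Replacing $j$ by $j-d+1$ we get $g_j>\Delta$ as well. Consequently
\[
P(p_j)-p_j=t_{j+d}-t_j-\tau\ge g_j+g_{j+d-1}>2\Delta,
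\]
and $p_j<b$. On the other hand, $t_j\ge t_{j-d+2}+\tau$ implies
\[
p_j\ge2\tau-(t_{j+d-2}-t_{j-d+2})=2\tau-\sum_{k=1}^{2m-1}P(p_{j-2k}).
\]
Thus $p=\liminf p_j\in[0,b]$ satisfies $F_{2m-1}(p)\ge\tau$, which contradicts $\tau>l_m$. This also completes case (c).

\emph{Step 4: all shifts equal $d$.} We are in case (b), the motion is a proper solution, and $0<\alpha<T/2+\Delta<R$. By Lemma \ref{mono}(i), at most one such motion has $J=\infty$. We show that $J<\infty$ is impossible.

The choice $p=R$ in (\ref{rm}) gives $\max_{[0,R]}G_m>\tau$, while $G_m(0)<\tau$. Let $\beta\in(0,R)$ be the least root of $G_m=\tau$. By (\ref{FG}) and (\ref{rm}),
\begin{equation}\label{beta}
F_{2m}(\beta)>\tau,\qquad F_{2m}(p)>\tau\ \text{ if } a\le p\le\beta.
\end{equation}
Since $p^*$ is non-decreasing, induction in (\ref{R2}) gives
\[
2p_j^*\le2\alpha+(2m-1)Z(\beta)=2\beta.
\]
Call the even indices \emph{low} if $\eta\ge\eta^*$, and the odd ones low otherwise. The remaining indices are \emph{high}. By Lemma \ref{mono}(i), the extended solution is at most $\beta$ at low indices. So $J$ is high, and by (\ref{persist})
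\begin{equation}\label{high}
t_{k+d}=t_k+\tau\quad\text{for all high }k\ge J.
\end{equation}

The proper solution is also at most $\beta$ at low indices $j$. For $j<J+d$ it coincides there with the extended one, by induction in (\ref{R1}). For $j\ge J+d$ we have $t_j=t_{j-d}+\tau$, so that
\begin{equation}\label{low}
p_j=2\tau-\sum_{k=1}^{2m}(T-z_{j-2k}),
\end{equation}
and inductively $p_j\le2\tau-2mP(\beta)<\beta$.

Let $p\in[0,\beta]$ be the upper limit of $p_j$ over low indices. By (\ref{low}), $F_{2m}(p)\le\tau$, and (\ref{beta}) implies $p<a$. For large low $j$, relation (\ref{high}) gives
\[
g_{j-1}+g_{j+d-2}=p_j<a.
\]
Hence there are arbitrarily large high $k$ with $g_k<a/2$. For such $k$, again by (\ref{high}),
\[
g_{k-1}+g_k=t_{k+1-d}-t_{k-1-d}=P(p_{k+1-2d})>P(a).
\]
Therefore $g_{k-1}>P(a)-a/2=R$, contrary to (\ref{gaps}). \qed
\end{pf}

\section{Obstructing delays: the general case}\label{sec3}

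In the ensemble of $n$ identical oscillators of \cite{a}, a firing resets all oscillators with $x_i\ge1-\epsilon$, and each of the others receives one pulse after the time $\tau$. Pulse strengths are not added. If $x_3,\dots,x_n$ exceed $1-\epsilon$ when $x_1$ first fires, they coincide with $x_1$ afterwards, and the ensemble moves as a couple. Consequently, \emph{an obstructing delay gives a nonempty open set of non-synchronizing initial states for every $n\ge2$.} It suffices to construct motions of two oscillators.

We do so by writing down firing moments which agree with rules 1 and 3, and checking that at each of them the other oscillator has a phase less than $R$. The last property certainly holds if the next listed firing of that oscillator is more than $\Delta$ away.

\begin{lemma}\label{trap}
Let a proper solution satisfy $p_0,p_1\le T$. Suppose that, for some $K\ge0$, one has $p_j>0$ for $0\le j<K$ and $g_k>\Delta$ for $-1\le k\le K+d-1$. Assume one of the conditions:

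{\rm(i)} $p_K\ge R$ and $p_{K+1}\ge R$;

{\rm(ii)} $K\ge d$, and there is $q\in(a,R)$ such that $F_{2m}(q)<\tau$ and $q\le p_j\le R$ for $K-d\le j<K$.

\noindent Then for $\varphi=T/2-\eta$ the oscillators never fire together.
\end{lemma}

\begin{pf}
By (\ref{persist}), $p_j\le T$ for all $j$. Once all $p_j$ and $g_k$ are known to be positive, (\ref{rec}) says that pulse $j$ is the only pulse in the cycle $(t_{j+d-2},t_{j+d}]$, and that this cycle has the length required by rules 1 and 3.

In case (i), $p_j\ge R$ and $t_{j+d}=t_j+\tau$ for all $j\ge K$. So $g_{j+d}=g_j$ for $j\ge K$, all gaps exceed $\Delta$, and the assertion follows.

In case (ii), let $j\ge K$ and suppose that $z_i\ge Z(q)$ for $j-d\le i<j$. This is true for $j=K$. It means that the cycles ending at $t_j,\dots,t_{j+d-1}$ are no longer than $P(q)$. A proper solution always satisfies $t_{i+d}\ge t_i+\tau$. Hence, for $i=j-1$ and $i=j$,
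\begin{equation}\label{late}
g_{i+d-1}\ge t_i+\tau-t_{i+d-1}\ge\tau-mP(q)>q/2.
\end{equation}
It follows that
\[
p_j=(t_j+\tau-t_{j+d-1})+g_{j+d-2}>q.
\]
Also $p_j\le t_j-t_{j-2}\le P(q)$. These two bounds give $z_j=\widehat Z(p_j)\ge Z(q)$, and the induction continues. In particular, all $p_j$ and $g_k$ are positive.

It remains to examine the firings at $t_{j+d-1}$ with $j\ge K$. By (\ref{late}), the other oscillator has not yet received the pulse of its present cycle. Its phase is
\[
g_{j+d-2}=T-z_j-g_{j+d-1}<P(q)-q/2<R,
\]
because $q>a$. \qed
\end{pf}

Two estimates will be used to verify these hypotheses. First, (\ref{rec}) gives $g_{j+d}=g_{j+d-2}-(z_{j+1}-z_j)$ for $j\ge1-d$. Writing $y^+=\max\{y,0\}$, we obtain, for $-1\le k\le K+d-1$,
\begin{equation}\label{gapbound}
g_k\ge\frac T2-|\eta|-\sum_{i=0}^{K}(z_i-z_{i-1})^+.
\end{equation}
Second, suppose that $\alpha\ge0$, that $\tau-G_m\ge\mu>0$ on $[0,q]$, and that an extended solution is non-decreasing up to the index $i+2m$, where $i\ge1$. Then $p_i\ge p_1\ge0$. If $p_i\le q$, formula (\ref{R2}) with $j=i+2m-1$ gives
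\begin{equation}\label{grow}
\begin{aligned}
p_{i+2m}&\ge\alpha+(m-\tfrac12)Z(p_i)\\
&=p_i+\tau-G_m(p_i)\ge p_i+\mu.
\end{aligned}
\end{equation}
Therefore, if the solution is non-decreasing up to the index
\begin{equation}\label{N}
N=d+1+2m\lceil T/\mu\rceil,
\end{equation}
then $p_{N-d}>q$.

\begin{theorem}\label{nec}
Under condition (\ref{A}) the delay is obstructing in each of the following cases, where $m\ge1$ is an integer:

{\rm(a)} $a/2<\tau\le T/2$;

{\rm(b)} $(m-\frac12)T\le\tau<l_m$;

{\rm(c)} $\max\{r_m,(m-\frac12)T+\frac\Delta2\}<\tau<(m+\frac12)T$.
\end{theorem}

\begin{pf}
(a) Here the lagged motion of \cite{epg} survives rule 2. Let $R-\tau<\varphi<\min\{R,T-\tau\}$, so that pulse $0$ is triggering. Put $Q=P(2\tau)$ if $2\tau<R$, and $Q=2\tau$ otherwise. Then $R\le Q\le T$, and the moments $t_{2i}=iQ$, $t_{2i+1}=iQ+\tau$ agree with rules 1 and 3. After $t_0$, the oscillator which does not fire has the phase $\tau$ or $Q-\tau$. Both are less than $R$, since $a<2\tau\le T$.

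(b) By (a) we may assume $\tau>T/2$. Choose $q\in(0,b)$ with $F_{2m-1}(q)>\tau$. Then
\[
mP(q)-\tau>\tfrac12(P(q)-q)>\Delta.
\]
Take a sufficiently small $\xi>0$ and let $\varphi=mT-\tau-\xi$. Put $\xi_i=\xi$ for $i<m$, and $\xi_i=0$ for $i\ge m$. Let $A_i=iT$ for all integers $i\le m$, and define
\begin{align*}
B_i&=A_{i-m}+\tau+\xi_i,&& i\ge0,\\
y_i&=B_i+\tau-A_{i+m-1},&& i\ge1,\\
A_{i+m}&=A_{i+m-1}+P(y_i),&& i\ge1.
\end{align*}
We claim that $0<y_i<q$. If this is true for smaller indices, then in
\[
y_i=2\tau+\xi_i-(A_{i+m-1}-A_{i-m})
\]
the bracket is a sum of $2m-1$ numbers from $[P(q),T]$. So $0\le y_i<q$ for small $\xi$. The left inequality is strict for $i=1$, since $\xi_1>0$ if $m\ge2$, and $2\tau>T$ if $m=1$. It is strict for $i\ge2$, since $P(y_{i-1})<T$.

Let $x_1$ fire at $A_0,A_1,\dots$ and $x_2$ at $B_1,B_2,\dots$. For $i<m$ the moments $B_i=iT-\varphi$ are those of free motion. For $i\ge m$ we have $R\le B_i-B_{i-1}\le T$, so the pulse sent at $A_{i-m}$ triggers $x_2$ at $B_i$. The pulse sent at $B_i$ reaches $x_1$ at the phase $y_i$. Thus rules 1 and 3 hold. Finally,
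\[
\Delta<mP(q)-\tau-\xi\le A_i-B_i\le mT-\tau<R.
\]
So the phase of $x_1$ at $B_i$ and the phase of $x_2$ at $A_i$ are less than $R$.

(c) We have $\Delta/2<\alpha<T$. If $\alpha>R$, then by (\ref{gapbound}) Lemma \ref{trap}(i) applies with $K=0$ for all small $|\eta|$.

Let $\alpha\le R$. Since $\tau>r_m$, continuity gives $q\in(a,R)$ and $\mu>0$ such that $F_{2m}(q)<\tau$ and $\tau-G_m\ge\mu$ on $[0,q]$. Define $N$ by (\ref{N}), take any $\eta\in I_N$, and put $K=\min\{J,N\}$. The proper solution satisfies
\[
0<\alpha-\eta=p_0\le\dots\le p_{K+1},\qquad p_1<T.
\]
The sum in (\ref{gapbound}) equals $\max\{z_{K-1},z_K\}\le\Delta$. Hence the gaps in question are at least $(T-3\Delta)/2>\Delta$. If $J\le N$, condition (i) of Lemma \ref{trap} holds. Otherwise condition (ii) holds, as $p_{N-d}>q$. Since $I_N$ has positive length, the delay is obstructing. \qed
\end{pf}

We can now find where the windows end. Define
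\begin{equation}\label{nustar}
\nu^*=\min_{0\le p\le T}\max\Big\{\frac{T+p}2\,u'(p),\ \max_{0\le s\le p}s\,u'(s)\Big\}.
\end{equation}
The function $w=1/u'$ is positive and strictly increasing. Put
\begin{align*}
\lambda(\nu)&=\max_{0\le p\le T}\big(\tfrac p2-\nu w(p)\big),\\
\rho(\nu)&=\min_{0\le p\le T}\max\Big\{\tfrac{T+p}2-\nu w(p),\ \max_{0\le s\le p}\big(s-\nu w(s)\big)\Big\}.
\end{align*}
Denote by $D_\epsilon$ the set of synchronizing delays which are not odd multiples of $T/2$, and by $|D_\epsilon|$ its Lebesgue measure.

\begin{theorem}\label{main}
Let $f$ be fixed and $\epsilon\to0$. Then
\[
\epsilon\sup D_\epsilon\to\nu^*T,\qquad
\epsilon|D_\epsilon|\to\int_0^{\nu^*}(\rho-\lambda^+)\,d\nu>0.
\]
Moreover, if $\nu>\nu^*$ and $\epsilon$ is sufficiently small, then every $\tau\ge\nu T/\epsilon$ other than an odd multiple of $T/2$ is obstructing. For Peskin's model, with $L=\gamma T=\ln\frac{\kappa}{\kappa-1}$,
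\begin{equation}\label{three}
\nu^*=\begin{cases}
\kappa/{\rm e},&1<\kappa\le {\rm e}/({\rm e}-1),\\
(\kappa-1)L,&{\rm e}/({\rm e}-1)\le\kappa\le2,\\
\kappa L/2,&\kappa\ge2.
\end{cases}
\end{equation}
\end{theorem}

\begin{pf}
As $\epsilon\to0$ we have $a\to0$, $b\to T$, $R\to T$, and $Z=\epsilon(w+o(1))$ uniformly on $[0,R]$. Both $\Delta$ and the Lipschitz constant of $Z$ are $O(\epsilon)$.

\emph{Step 1: long delays.} Fix $\nu^*<\nu_1<\nu_2<\nu$. In Steps 1 and 2 all constants are independent of $\epsilon$, $\tau$ and $\eta$, and $\epsilon$ is sufficiently small. Let $\tau\ge\nu T/\epsilon$ be different from the odd multiples of $T/2$. Choose $m$ so that $0<\alpha<T$. Then $m\epsilon\ge\nu_2$.

By (\ref{nustar}) and continuity, there are fixed numbers $0<q<q'<T$ such that $(T+q)/2<\nu_1w(q)$ and $s<\nu_1w(s)$ on $[0,q']$. Hence $a<q<q'<R$, and for some constant $c>0$
\[
F_{2m}(q)<\tau,\qquad \tau-G_m\ge\mu:=cm\epsilon\ \text{ on }[0,q'].
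\]
In particular $\tau>r_m$, and Theorem \ref{nec}(c) settles the case $\alpha>\Delta/2$.

\emph{Step 2: the case $0<\alpha\le\Delta/2$.} We show that Lemma \ref{trap} applies for every $|\eta|<\alpha$. Define $N$ by (\ref{N}), so that $N\le2d+O(1/\epsilon)$. Estimate (\ref{grow}), with $q'$ in place of $q$, gives
\[
p^*_d\ge c\nu_2,\qquad p^*_{N-d}>q'.
\]

The extended solution with the parameter $\eta$ has $p_0,p_1>0$, and $p_{j+2}\ge p_j+Z(0)$ for $j\le d-3$. If $d>2\lceil T/Z(0)\rceil$, this gives $J\le2\lceil T/Z(0)\rceil$. Otherwise $N=O(1/\epsilon)$. In either case
\[
M:=\min\{J,N\}=O(1/\epsilon).
\]
We have $|\eta-\eta^*|\le\Delta$. By (\ref{R1}), the quantity $\max_{i\le j}|p_i-p_i^*|$ grows by a factor at most $1+O(\epsilon)$ at each step. So there is a constant $C$ with
\begin{equation}\label{close}
|p_j-p_j^*|\le C\epsilon,\qquad 0\le j\le M+1.
\end{equation}
These $p_j$ belong to the proper solution too, and from now on we consider that solution. They are positive: for $j<d$ this was seen above, and for $j\ge d$ it follows from (\ref{close}). Since $z_i=Z(p^*_i)+O(\epsilon^2)$ for $0\le i<M$ and $p^*$ is non-decreasing,
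\[
\sum_{i=0}^{M-1}(z_i-z_{i-1})^+=O(\epsilon).
\]
Each further term is at most $\Delta$. By (\ref{gapbound}), the condition of Lemma \ref{trap} on the gaps holds whenever $K\le M+O(1)$.

If $M\ge d$ and $p^*_{M-d}\ge q'$, then (\ref{close}) gives condition (ii) with $K=M$.

Otherwise $M=J$ and $p^*_{\max\{J-d,0\}}<q'$. By (\ref{close}), $p_{J+1}\ge R-2C\epsilon$. Put $h=(w(T)-w(q'))/2$ and fix an odd integer $B\ge1+4C/h$. Let $J<j\le J+B$. The index $i=j+2-d$ is less than $J$, because $d\to\infty$. By (\ref{delta}) the increments of $p^*$ are at most $2\Delta$, so either $i<0$ or $p_i\le q'+O(\epsilon)$. Thus $z_i\le\epsilon(w(q')+o(1))$. If $R-2C\epsilon\le p_j<R$, then $z_j=\epsilon(w(T)+o(1))$, and (\ref{R1}) gives
\[
p_{j+2}\ge p_j+h\epsilon.
\]
Hence there is a first $K\in\{J+1,J+3,\dots,J+B\}$ with $p_K\ge R$. By (\ref{persist}), all of $p_J,p_{J+2},\dots,p_{K+1}$ are at least $R$. So the phases preceding $p_K$ are positive, and condition (i) holds. The assertion on obstructing delays is proved.

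\emph{Step 3: the windows.} By (\ref{lm}) and (\ref{rm}), uniformly for bounded $m\epsilon$,
\begin{align*}
l_m&=(m-\tfrac12)T+\lambda(m\epsilon)+o(1),\\
r_m&=(m-\tfrac12)T+\rho(m\epsilon)+o(1).
\end{align*}
By (\ref{nustar}), $\rho(\nu)>0$ exactly when $\nu<\nu^*$. Suppose that $\nu>0$ and $\lambda(\nu)>0$, the maximum being attained at $s>0$. For $p\ge s$ the second entry in the definition of $\rho$ is at least $s-\nu w(s)>\lambda(\nu)$. For $p<s$ the first entry exceeds $\lambda(\nu)$, as $w(p)<w(s)$. Therefore $\rho>\lambda^+$ on $(0,\nu^*)$.

For each $\nu\in(0,\nu^*)$, the window of Theorem \ref{suff}(b) with $m=\lfloor\nu/\epsilon\rfloor$ is thus nonempty for small $\epsilon$. Together with Steps 1 and 2 this gives the first limit.

By Theorems \ref{suff} and \ref{nec}, the part of $D_\epsilon$ between $(m-\frac12)T$ and $(m+\frac12)T$ differs from the $m$-th window by a set of measure at most $\Delta/2$. Only $O(1/\epsilon)$ values of $m$ contribute. So $\epsilon|D_\epsilon|$ differs by $o(1)$ from a Riemann sum of $(\rho-\lambda^+)^+$, and the second limit follows.

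\emph{Step 4: Peskin's model.} Here $u'(p)=S{\rm e}^{-\gamma p}$. With $y=\gamma p$ and $H(y)=(L+y){\rm e}^{-y}/2$,
\[
\nu^*=\kappa\min_{0\le y\le L}\max\Big\{H(y),\ \max_{0\le s\le y}s{\rm e}^{-s}\Big\}.
\]
Let $y_0=\min\{L,1\}$. The outer maximum equals $L/2$ at $y=0$ and $y_0{\rm e}^{-y_0}$ at $y=L$. It is never below the smaller of these numbers. For $y\ge y_0$ this is due to the second entry. For $y\le y_0$ it holds because $\ln H$ is concave and $H(y_0)\ge y_0{\rm e}^{-y_0}$. So $\nu^*=\kappa\min\{L/2,\,y_0{\rm e}^{-y_0}\}$, which is (\ref{three}). \qed
\end{pf}

\begin{remark}
Odd multiples of $T/2$ must be excluded in Theorem \ref{main}. If $(2m-1)Z(0)\ge T$, then $l_m<(m-\frac12)T$, and Theorem \ref{suff}(c) applies. For small $\epsilon$, all sufficiently large odd multiples of $T/2$ are therefore isolated synchronizing delays.
\end{remark}

\begin{remark}\label{corr}
Since $a/2<\Delta$, the condition $\tau<\Delta$ of \cite{a} admits obstructing delays. The map used there takes the value zero after a triggering pulse, so it treats two firings which are $\tau$ apart as simultaneous. For Peskin's model the correct bound $a/2$ is asymptotic to $\Delta/\kappa$ as $\epsilon\to0$.
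\end{remark}

\begin{remark}
For a fixed $\epsilon$ satisfying (\ref{A}), Theorems \ref{suff} and \ref{nec} decide every delay, except possibly the endpoints $a/2$, $l_m$, $r_m$ and those $\tau>r_m$ for which $0<\tau-(m-\frac12)T\le\Delta/2$.
\end{remark}

\section{The numerical example}

Take $S=4.1$, $\gamma=3.2$ and $\epsilon=0.06$, the unperturbed values of the simulation in \cite{a}. Then
\[
P(p)=\frac1\gamma\ln\frac{\kappa-\epsilon{\rm e}^{\gamma p}}{\kappa-1},
\]
$T\approx0.4739$, $\Delta\approx0.0604$ and $a/2\approx0.0408$, so (\ref{A}) holds. The delay $\tau=0.05$ satisfies the hypotheses of \cite[Theorem 2.1]{a}, but it is obstructing by Theorem \ref{nec}(a).

Evaluation of (\ref{lm}) and (\ref{rm}) shows that the window with $m=1$ contains the interval $(0.372,0.495)$, and the window with $m=7$ contains $(3.081,3.116)$. Thus the couple synchronizes for some delays more than fifty times greater than $\Delta$. Formula (\ref{three}) gives $\nu^*/\epsilon\approx7.9$ as the asymptotic estimate of the number of windows.

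\section{Conclusion}

For two identical weakly coupled oscillators which start with no pulses in transit, the coupling of \cite{a} produces unison on a set of delays of total length of order $1/\epsilon$. Apart from isolated odd multiples of the half-period, this set ends at $(\nu^*T+o(1))/\epsilon$. Beyond that bound, with the same exceptions, synchronization from almost all initial states fails for every number $n\ge2$ of identical oscillators. Our sufficient conditions do not cover three or more oscillators, non-identical oscillators, or arbitrary pulses in transit at the initial moment. Which parts of the windows remain in those settings is left open.

\end{document}
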